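# A Short Proof of Ljung's Convergence Theorem for Recursive Stochastic Algorithms

Claude

*Autonomous unpublished manuscript*

*Abstract*—Recursive algorithms are considered whose observations come from a linear system that depends on the current estimate. Under Ljung's regularity and averaging assumptions, stochastic or deterministic, the estimates converge to a compact, asymptotically stable set of an associated differential equation, provided that infinitely often they lie in a compact part of its domain of attraction while the observation is bounded. We give a short, self-contained proof, which uses no converse Lyapunov theorem, Poisson equation, or compactness argument in a function space. Examples show that stability and compactness of the limit set, which the original statement does not spell out, cannot simply be omitted.

## I. INTRODUCTION

Many algorithms for identification and adaptive control act on the system that supplies their data. Each observation then depends on all earlier estimates, and neither the estimates nor the observations are known in advance to be bounded. The basic convergence result for this situation is Theorem 1 of Ljung [1], which reduces the problem to the stability of an ordinary differential equation. Its proof is long, and parts of it are left to a technical report. Later treatments [2]–[5] rest on a considerable amount of general theory.

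Our purpose is to prove the theorem briefly and completely, for all three sets of assumptions in [1] and all the gain sequences admitted there. The coupling between estimates and observations is handled by one scalar recursion. A single argument then gives both boundedness and convergence of the estimates. Where the wording of [1] allows a reading under which the theorem is false, we state the condition that is needed and give a counterexample. In particular, the limit set is asymptotically stable, and it is compact unless the estimates are already known to stay in a compact set.

Section II describes the algorithm and Section III the idea of the proof. The assumptions are listed in Section IV. Section V contains the theorem and a comparison with earlier proofs, and Section VI the counterexamples. The proof is in the Appendix.

## II. THE ALGORITHM

The estimates $x_t$ and the observations $\varphi_t$ are vectors generated by

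$$x_t=x_{t-1}+\gamma_t\,Q(t,x_{t-1},\varphi_t),\tag{1}$$

$$\varphi_t=A(x_{t-1})\varphi_{t-1}+B(x_{t-1})e_t .\tag{2}$$

Here $e_t$ is the noise. The positive gains $\gamma_t$ and the functions $Q$, $A$, $B$ are deterministic. Let $D_R$ be an open, connected set on which all eigenvalues of $A(x)$ have modulus less than one.

If the estimate is frozen at $x\in D_R$, the observations and corrections become

$$\bar\varphi_t(x)=A(x)\bar\varphi_{t-1}(x)+B(x)e_t,\quad \bar\varphi_0(x)=0,\qquad q_t(x)=Q(t,x,\bar\varphi_t(x)).\tag{3}$$

The assumptions will assign an average value $f(x)$ to $q_t(x)$. The associated differential equation is

$$\frac{dx}{d\tau}=f(x),\qquad x\in D_R.\tag{4}$$

We shall see that $f$ is locally Lipschitz. The solution starting at $y$ is written $\Phi_\tau(y)$. Step $t$ of the algorithm corresponds to the time $\tau_t=\gamma_1+\dots+\gamma_t$.

## III. HEURISTIC ANALYSIS

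System (2) is stable if the estimates move slowly, and the estimates move slowly if (2) is stable. To resolve this, compare $\varphi_t$ with the frozen observation at the current estimate. With $x=x_{t-1}$, subtraction of (3) from (2) gives

$$\varphi_t-\bar\varphi_t(x)=A(x)\,[\varphi_{t-1}-\bar\varphi_{t-1}(x)].\tag{5}$$

The noise has cancelled exactly. Let $d_t$ be the size of $\varphi_t-\bar\varphi_t(x_t)$, relative to the recent noise level, in a norm for which $A(x_t)$ is a contraction. As long as $d_{t-1}$ is bounded, the step $x_t-x_{t-1}$ is small, and we expect

$$d_t\le\lambda d_{t-1}+o(1),\qquad \lambda<1.$$

This keeps $d_t$ bounded and also drives it to zero. Thus $Q(t,x_{t-1},\varphi_t)$ may be replaced by $q_t(x_{t-1})$, and after averaging the algorithm is Euler's method for (4).

Now suppose that the estimates stay for a while in a compact part of the domain of attraction. If the stay is short, they end near a trajectory issuing from their starting point. If it is long, they end near the attracting set. Hence they cannot reach the boundary of a neighborhood of these trajectories and this set. The stay must therefore be infinite, and they converge.

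## IV. ASSUMPTIONS ON THE ALGORITHM

Three alternative sets of assumptions, called A, B, and C, are used in [1]. They have the following conditions in common.

**R.1:** $A(\cdot)$ and $B(\cdot)$ are Lipschitz on $D_R$.

**R.2:** $\gamma_t\to0$ and $\sum\gamma_t=\infty$.

**R.3:** For each $x\in D_R$ there are $\rho(x)>0$ and finite numbers $\mathcal K(x,\varphi,v)\ge0$, defined for all $\varphi$ and $v\geq 0$, such that

$$|Q(t,x',\varphi')-Q(t,x'',\varphi'')|\le \mathcal K(x,\varphi,v)\,(|x'-x''|+|\varphi'-\varphi''|)$$

for all $t$, all $x',x''$ at distance less than $\rho(x)$ from $x$, and all $\varphi',\varphi''$ at distance less than $v$ from $\varphi$.

Put

$$v_t(\lambda,c)=c\sum_{k=0}^{t-1}\lambda^k|e_{t-k}|,\qquad 
\kappa_t(x,\lambda,c)=\mathcal K\big(x,\bar\varphi_t(x),v_t(\lambda,c)\big)\,\big(1+v_t(\lambda,c)\big).$$

The remaining conditions are required for all $x\in D_R$, $0<\lambda<1$, and $c\ge0$.

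**Assumptions A:** The $e_t$ are independent, $Eq_t(x)\to f(x)$, and $\sum\gamma_t^p<\infty$ for some $p>1$. The $e_t$ are bounded by a constant. The function $Q$ is continuously differentiable in $(x,\varphi)$, with derivatives bounded in $t$, uniformly on compact sets.

**Assumptions B:** The $e_t$ are independent, $Eq_t(x)\to f(x)$, and $\sum\gamma_t^p<\infty$ for some $p>1$. Every moment of $|e_t|$ and of $\mathcal K(x,\bar\varphi_t(x),v_t(\lambda,c))$ is bounded in $t$.

**Assumptions C:** The noise is a given sequence. The recursion

$$z_t=z_{t-1}+\gamma_t(\xi_t-z_{t-1}),\qquad z_0=0,\tag{6}$$

has a finite limit for $\xi_t=q_t(x)$ and for $\xi_t=\kappa_t(x,\lambda,c)$. The first limit is $f(x)$.

Assumptions C have a variant, C.7 in [1], for the case where $A$ and $B$ are constant and $\varphi_t=\bar\varphi_t$ for large $t$. Then R.3 is required only for $\varphi'=\varphi''=\varphi$, with constant $\mathcal K(x,\varphi,0)$, and $\kappa_t$ is considered only for $c=0$.

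*Remarks:* The lists in [1] also contain conditions A.8, A.9, B.4, B.10, B.11, and further moment bounds in B.7. We do not need them. In particular, the gains need not be monotone. The local uniformity in assumptions A and the equality $\varphi_t=\bar\varphi_t$ in C.7 are not written out in those lists, but both are used in the proof in [1]. Example 3 shows that they cannot be dropped.

## V. MAIN THEOREM

The *domain of attraction* $D_A$ of a set $D_c\subset D_R$ consists of the points whose trajectory exists in $D_R$ for all $\tau\geq 0$ and tends to $D_c$. Convergence to a set means that the distance to it tends to zero. The set $D_c$ is *asymptotically stable* if for each $\varepsilon>0$ there is a $\delta>0$ such that every point of $D_R$ within $\delta$ of $D_c$ belongs to $D_A$ and has a trajectory that stays within $\varepsilon$ of $D_c$.

**Theorem 1 (Ljung):** *Let (1), (2) satisfy R.1–R.3 and assumptions A, B, or C, and let $\bar D\subset D_R$ be compact. Suppose that*

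1. *with probability one (w.p.1) there is a finite $C$, depending on the realization, such that*
$$x_t\in\bar D\ \text{ and }\ |\varphi_t|\le C\quad\text{for infinitely many }t;\tag{7}$$
2. *equation (4) has an asymptotically stable invariant set $D_c$ with $D_A\supset\bar D$.*

*If $D_c$ is compact, then $x_t\to D_c$ w.p.1. If it is not, then $x_t\to D_c$ for almost every realization along which $x_t$ eventually stays in a compact subset of $D_R$. Under assumptions C the statements hold for the given noise sequence, without reference to probability.*

*Remarks:* Condition 2 is worded in [1] in terms of attraction only. It is, however, called a stability condition there, and it is used through a converse Lyapunov theorem, which presupposes asymptotic stability. That proof is written out for $D_c$ a single point. Examples 1 and 2 show that the theorem is false without stability, and false without a restriction in the noncompact case. The further hypothesis of [1], that trajectories from $\bar D$ remain in a closed subset of $D_R$, is not needed.

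The proof in [1] estimates products of time-varying matrices, expands $\varphi_t-\bar\varphi_t(x)$ about a fixed $x$ in double sums, and shows by a separate induction that the estimates stay near $x$. Here the recursion for $d_t$ replaces all three. The converse Lyapunov theorem and the upcrossing analysis are replaced by the exit argument of Section III. The probabilistic part, given in full in [1] only for $\gamma_t=1/t$, follows for all gains from one standard martingale inequality.

Kushner and Clark [2] obtain the differential equation from the Arzelà–Ascoli theorem. For noise that depends on the estimates, Métivier and Priouret [3] combine their lemma with a Poisson equation, assuming bounded estimates. Recurrence conditions like (7) are treated with Poisson equations and Lyapunov functions in [4] and, for bounded noise, in [6]. That route requires the Poisson equation to be solved and its solution shown to be regular in $x$, which by the account in [7] takes more than half the effort in [4]. It applies to more general Markov dynamics than (2), but does not directly cover nonstationary $e_t$ or assumptions C.

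Several ingredients of our proof are borrowed.

- The frozen process, the majorant $v_t$, and the summation of (6) are from [1].
- Our notion of mean is the noise condition of [2]. For noise that does not depend on the estimates, conditions like P.1 and P.2 below are used in [8].
- Parameter-dependent norms are a classical tool for slowly varying systems [9]. Comparison with the frozen response at the current parameter is familiar from slow adaptation [10]; see also [11].
- Passing from finite-time tracking to attractors without a Lyapunov function is in the spirit of Benaïm [5], where the block estimate in Lemma 2 can also be found.
- Bounding martingale projections by altering one noise variable follows Wu [12].

What we add is the normalized recursion (A.7), which needs no prior bound on the observations after the starting time, and the arrangement of these tools into a short proof of the whole theorem.

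## VI. EXAMPLES

In all the examples $\gamma_t=1/t$ and $e_t=0$. Unless otherwise stated, $A=B=0$.

*Example 1—Attraction Without Stability*

On $D_R=\mathbb R^2\setminus\{0\}$ let $f$ be given in polar coordinates by $\dot r=1-r$, $\dot\theta=1-\cos\theta$. Every trajectory tends to the equilibrium $(1,0)$, which is not stable. Put

$$\theta_t=\theta_{t-1}+\gamma_t\Big(1-\cos\theta_{t-1}+\frac1{\log(t+1)}\Big),\qquad x_t=(\cos\theta_t,\sin\theta_t).$$

Then $b_t=(x_t-x_{t-1})/\gamma_t-f(x_{t-1})$ tends to zero, and $x_t$ solves (1) with $Q(t,x,\varphi)=f(x)+b_t$. Assumptions A, B, and C hold, and so does (7) with $\bar D$ the unit circle. But $\theta_t\to\infty$ with steps tending to zero, so every point of the circle is a cluster point.

*Example 2—An Unbounded Limit Set*

Let $\ell_t=(1+\tau_t)^{1/3}$ and $x_t=(\ell_t\sin\ell_t,\ \sin\ell_t)$. Then $b_t=(x_t-x_{t-1})/\gamma_t=O(1/\ell_t)$, and $x_t$ solves (1) on $D_R=\mathbb R^2$ with

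$$Q(t,(\alpha,\beta),\varphi)=(0,\ \alpha/\ell_{t-1}-\beta)+b_t.$$

Assumptions A, B, and C hold with $f(\alpha,\beta)=(0,-\beta)$. The axis $\beta=0$ is globally asymptotically stable, and $x_t$ is in the unit disk infinitely often. Yet the distance from $x_t$ to the axis has upper limit one.

*Example 3—The Two Conditions Made Explicit in Section IV*

Let $x_t=1+1/(t+1)$ and $Q=-x+g_t(x)$, where the $g_t$ are smooth, have disjoint supports, and take the values at $x_{t-1}$ that make (1) hold. At each fixed $x$ the derivative of $Q$ is bounded in $t$, and $f(x)=-x$. Nevertheless $x_t\to1$. So pointwise bounds do not suffice in assumptions A.

Next take $A=1/2$ and $\varphi_0=1$, with $Q=1-x$ for $\varphi\ne0$ and $Q=-x$ for $\varphi=0$. Again $f(x)=-x$ and $x_t\to1$. So constant matrices alone do not suffice in C.7.

## VII. CONCLUSIONS

The coupled stability problem in (1), (2) reduces to a scalar contraction once the observation is compared with the frozen observation at the current estimate. Probability is then needed only for the frozen process, which does not involve the estimates. The rest is the error bound for Euler's method and the definition of asymptotic stability. We have treated only the convergence theorem of [1], and not its results on possible limit points or on deviation probabilities.

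## APPENDIX: PROOF OF THEOREM 1

### Outline

We first introduce a norm, a noise level, and two averaging properties of the frozen process. Lemma 1 shows that these properties make the estimates follow (4), and the theorem is deduced from it. Lemma 2, which is independent of these arguments, verifies the properties. The letter $C$ denotes constants that may change from line to line and do not depend on the time indices.

### Preliminaries

Let $K\subset D_R$ be compact and connected. Choose $\lambda\in(0,1)$ so that all eigenvalues of $A(x)$, $x\in K$, have modulus less than $\lambda^2$. For $x\in K$ and $|\zeta|=\lambda^2$ the resolvent $(\zeta I-A(x))^{-1}$ is bounded, and hence uniformly Lipschitz in $x$. By Cauchy's formula,

$$H_k(x):=\lambda^{-2k}A(x)^k=\frac1{2\pi \mathrm i}\oint_{|\zeta|=\lambda^2}(\zeta/\lambda^2)^k(\zeta I-A(x))^{-1}d\zeta$$

is therefore bounded and Lipschitz on $K$, uniformly in $k\ge0$. Thus the norms $|u|_x=\sup_{k\ge0}|H_k(x)u|$ satisfy, for $x,y\in K$,

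$$|u|\le|u|_x\le C|u|,\qquad |A(x)u|_x\le\lambda^2|u|_x,\qquad |u|_y\le(1+C|x-y|)\,|u|_x.\tag{A.1}$$

Define the noise level $w_t=1+v_t(\lambda,1)$, and note that $\lambda w_{t-1}\le w_t$. Since $\bar\varphi_t(x)=\sum_{k<t}\lambda^{2k}H_k(x)B(x)e_{t-k}$, there is a nonrandom $C_0$ with

$$|\bar\varphi_t(x)|\le C_0w_t,\qquad|\bar\varphi_t(x)-\bar\varphi_t(y)|\le C_0w_t|x-y|.\tag{A.2}$$

Let $L(r)$ be the least common Lipschitz constant of the functions $Q(t,\cdot,\cdot)$ on $K\times\{|\varphi|\le r\}$, for the distance used in R.3. It is nondecreasing in $r$.

Say that a sequence $\xi_t$ *has mean* $\mu$ if, for every $T<\infty$,

$$\max_{b\ge a,\ \tau_b-\tau_a\le T}\ \Big|\sum_{a<i\le b}\gamma_i(\xi_i-\mu)\Big|\to0\qquad\text{as }a\to\infty.$$

Means are linear, and a convergent sequence has its limit as mean. If $\xi_t$ has a mean, then $\gamma_t\xi_t\to0$. The two properties are as follows.

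**P.1:** $f$ is Lipschitz on $K$, and $q_t(x)$ has mean $f(x)$ for every $x\in K$.

**P.2:** For every $R>0$, the sequence $w_tL(Rw_t)$ is bounded above by a sequence that has a mean.

### The Estimates Follow the Trajectories

**Lemma 1:** *Assume P.1 and P.2. Let $n\le t$ run through a sequence of pairs of indices such that $n\to\infty$, $\varphi_n$ remains bounded, and $x_n,\dots,x_t\in K$.*

*a) Then $x_{t+1}-x_t\to0$.*

*b) Let also $n\le s\le t$, $x_s\to y$, and $\tau_t-\tau_s\to T<\infty$. If $\Phi_\tau(y)\in K$ for $0\le\tau\le T$, then $x_t\to\Phi_T(y)$.*

*Proof of Lemma 1:*

*Step 1—The scalar recursion.* For $n\le i\le t$ put

$$d_i=|\varphi_i-\bar\varphi_i(x_i)|_{x_i}\,/\,w_i.\tag{A.3}$$

By (A.1) and (A.2), the initial values $d_n$ are bounded by some $R>0$. By P.2 there is a sequence $M_i\ge(1+C_0)w_iL((R+C_0)w_i)$ with a mean $\mu$. Fix $z_0\in K$. Since $q_i(z_0)$ and $M_i$ have means,

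$$\varepsilon_n:=\sup_{i>n}\gamma_i\big[\,|q_i(z_0)|+(R+\operatorname{diam}K)M_i\big]\to0.\tag{A.4}$$

Suppose that $n<i\le t+1$ and $d_{i-1}\le R$, and write $x=x_{i-1}$. From (5) and (A.1),

$$|\varphi_i-\bar\varphi_i(x)|_x\le\lambda^2w_{i-1}d_{i-1}\le\lambda w_id_{i-1}.\tag{A.5}$$

With (A.2) this gives $|\varphi_i|\le(R+C_0)w_i$ and $|\varphi_i-\bar\varphi_i(z)|\le w_i(d_{i-1}+C_0|x-z|)$ for $z\in K$. Hence

$$|Q(i,x_{i-1},\varphi_i)-q_i(z)|\le M_i\,(d_{i-1}+|x_{i-1}-z|),\qquad z\in K.\tag{A.6}$$

Taking $z=z_0$, we get $|x_i-x_{i-1}|\le\varepsilon_n$. If $i\le t$, we may use (A.1) and (A.2) to replace $x$ by $x_i$ in (A.5):

$$d_i\le(1+C\varepsilon_n)\lambda d_{i-1}+C\varepsilon_n\le\lambda d_{i-1}+C_1\varepsilon_n.\tag{A.7}$$

Here $C_1$ depends only on $K$ and $R$. For $n$ so large that $C_1\varepsilon_n\le(1-\lambda)R$, it follows that $d_i\le R$. By induction, all these estimates hold throughout the stated ranges of $i$. This proves a), and iteration of (A.7) gives

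$$d_i\le R\lambda^{i-n}+C_1\varepsilon_n/(1-\lambda).$$

*Step 2—Averaging.* By the last bound,

$$\sum_{s<i\le t}\gamma_iM_id_{i-1}\le\frac{R}{1-\lambda}\sup_{i>n}\gamma_iM_i+\frac{C_1\varepsilon_n}{1-\lambda}\sum_{s<i\le t}\gamma_iM_i\to0.$$

Multiply (A.6) by $\gamma_i$ and sum, using the means of $q_i(z)$ and $M_i$. For each fixed $z\in K$ we obtain, uniformly in $s\le a\le b\le t$,

$$|x_b-x_a-(\tau_b-\tau_a)f(z)|\le\mu\,(\tau_b-\tau_a)\max_{a\le i\le b}|x_i-z|+o(1).\tag{A.8}$$

In particular, with $z=z_0$,

$$|x_b-x_a|\le C(\tau_b-\tau_a)+o(1).\tag{A.9}$$

*Step 3—Euler's method.* Fix an integer $k\geq 1$, and put $h=T/k$ and $y_j=\Phi_{jh}(y)$. Since $f$ is Lipschitz on $K$, we have $|y_{j+1}-y_j-hf(y_j)|\le Ch^2$. Since $\gamma_i\to0$, we can choose indices $s=a_0\le\dots\le a_k=t$ with $\tau_{a_{j+1}}-\tau_{a_j}\to h$.

Let $u_j=\limsup|x_{a_j}-y_j|$. Apply (A.8) between $a_j$ and $a_{j+1}$ with $z=y_j$, and bound the maximum by (A.9). The result is

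$$u_{j+1}\le u_j+\mu h(u_j+Ch)+Ch^2,\qquad u_0=0,$$

with $C$ independent of $k$. Thus $\limsup|x_t-\Phi_T(y)|=u_k\le Ce^{\mu T}T^2/k$. As $k$ is arbitrary, b) follows. ∎

### Proof of Theorem 1

The connected subsets of $D_R$ that are finite unions of closed balls with rational centers and radii form a countable family. Every compact subset of $D_R$ lies in one of them. By Lemma 2 below, we may fix a realization for which (7) holds and Lemma 1 applies to all these sets. Call the indices in (7) *return times*. We may assume that $D_c$ is closed in $D_R$, since only distances to it matter.

*Step 1—Choice of a neighborhood.* Given $\varepsilon$, take $\delta$ as in the definition of stability. The trajectory from any $y\in D_A$ is at some time closer than $\delta$ to $D_c$. At that time so are the trajectories from all points near $y$. Hence $D_A$ is open, and a finite covering shows that

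$$\sup_{y\in U}\operatorname{dist}(\Phi_\tau(y),D_c)\to0\quad(\tau\to\infty)\qquad\text{for every compact }U\subset D_A.\tag{A.10}$$

Let

$$\Gamma=D_c\cup\{\Phi_\tau(y):y\in\bar D,\ \tau\ge0\}\subset D_A.$$

Over a bounded time interval the trajectories from $\bar D$ fill a compact set. Together with (A.10), this shows that $\Gamma$ is closed in $D_R$, and compact if $D_c$ is.

If $D_c$ is compact, let $F$ be the whole space. Otherwise let $F$ be a compact subset of $D_R$ containing $x_t$ for all large $t$. In both cases $\Gamma\cap F$ is compact. Choose a compact $U\subset D_A$ with $\Gamma\cap F$ in its interior. Then $x_n\in U$ at all large return times $n$.

*Step 2—Where a stay in $U$ can end.* Let $n\to\infty$ through return times, and let $t\ge n$ be such that $x_n,\dots,x_t\in U$ and $x_t\to x^*$. We claim that $x^*\in\Gamma$, and that $x^*\in D_c$ if $\tau_t-\tau_n\to\infty$.

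Pass to a subsequence along which $\tau_t-\tau_n\to T\in[0,\infty]$ and $x_n\to y\in\bar D$. If $T<\infty$, Lemma 1 gives $x^*=\Phi_T(y)\in\Gamma$.

If $T=\infty$, fix any $S>0$ and choose $s\in[n,t]$ with $\tau_t-\tau_s\to S$. Along a further subsequence $x_s$ converges in $U$, so Lemma 1 gives $x^*\in\Phi_S(U)$. Since $S$ is arbitrary, (A.10) shows that $x^*\in D_c$.

*Step 3—Convergence.* Suppose that the estimates are outside $U$ infinitely often. For each large return time $n$, let $t+1$ be the first later index with $x_{t+1}\notin U$. By Lemma 1a), a cluster point of these $x_t$ lies on the boundary of $U$. By Step 2 it lies in $\Gamma\cap F$, which is interior to $U$. This contradiction shows that the estimates eventually stay in $U$.

Now let $x^*$ be any cluster point of the estimates. For each large return time $n$, choose $t$ with $\tau_t-\tau_n\ge n$ and $|x_t-x^*|\le1/n$. Step 2 gives $x^*\in D_c$. Since $U$ is compact, $x_t\to D_c$. ∎

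### Verification of the Averaging Properties

**Lemma 2:** *Let $K\subset D_R$ be compact and connected, and assume R.1–R.3. Then P.1 and P.2 hold under assumptions C, and they hold w.p.1 under assumptions A or B. In the variant C.7, P.1 and the conclusions of Lemma 1 hold.*

*Proof of Lemma 2:*

*Step 1—A bound for $L$.* Cover $K$ by open balls with centers $y_1,\dots,y_N\in K$ and radii $\rho(y_j)$. For some $\delta>0$, any two points of $K$ closer than $\delta$ lie in a common ball. Since $K$ is connected, any two other points $x',x''$ are joined by a chain in $K$ of at most $N$ steps, each within one ball. Its length is at most $(N\operatorname{diam}K/\delta)|x'-x''|$. So R.3 gives

$$L(r)\le C\sum_{j}\mathcal K(y_j,\psi_j,v)$$

whenever $r+|\psi_j|<v$ for all $j$. In particular, $L(r)$ is finite.

Put $c=\max\{1,2(R+C_0)\}$. If $w_t>2$, then $(R+C_0)w_t<c(w_t-1)=v_t(\lambda,c)$. We may then take $r=Rw_t$, $\psi_j=\bar\varphi_t(y_j)$, and $v=v_t(\lambda,c)$. Including the case $w_t\le2$, we get

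$$w_tL(Rw_t)\le2L(2R)+C\sum_j\kappa_t(y_j,\lambda,c).\tag{A.11}$$

Also, by (A.2),

$$|q_t(x)-q_t(y)|\le(1+C_0)\,w_tL(C_0w_t)\,|x-y|,\qquad x,y\in K.\tag{A.12}$$

*Step 2—Assumptions C.* If $z_t\to\mu$ in (6), then $\xi_t$ has mean $\mu$, because

$$\sum_{a<i\le b}\gamma_i(\xi_i-\mu)=z_b-z_a+\sum_{a<i\le b}\gamma_i(z_{i-1}-\mu).$$

Hence $q_t(x)$ has mean $f(x)$, and (A.11) gives P.2. Averaging (A.12) over intervals with $\tau_b-\tau_a\to1$ shows that $f$ is Lipschitz.

In the variant C.7, the chain argument with $\varphi$ held at $\bar\varphi_t$ gives $|q_t(x)-q_t(y)|\le M_t|x-y|$, where $M_t=C\sum_j\kappa_t(y_j,\lambda,0)$ has a mean. This yields P.1 as before. It also yields (A.6), since now $d_i=0$, and P.2 was used only to obtain (A.6).

*Step 3—Assumptions A or B.* Under A, take $\rho(x)$ small and let $\mathcal K$ be the supremum of the norms of the derivatives over the balls in R.3. Then $\kappa_t$ is bounded. Under B, Hölder's inequality shows that every moment of $\kappa_t$ is bounded in $t$. In both cases the same holds for $w_tL(Rw_t)$, by (A.11). Taking expectations in (A.12), we find that $f$ is Lipschitz.

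Fix an integer $R\ge C_0$ and put $G(r)=\int_0^{2r}L(Ru)\,du$. Since $L$ is nondecreasing,

$$rL(Rr)\le G(r)\le2rL(2Rr).$$

Let $\xi_t$ be either $G(w_t)$ or $q_t(x)$, with $x\in K$ fixed. It is a function of $e_1,\dots,e_t$ and has finite moments. We show that $\xi_t-E\xi_t$ has mean zero w.p.1.

For $s\le t$, let $\xi_t^s$ be the value of $\xi_t$ when $e_s$ is replaced by zero. This replacement lowers $w_t$ by $\lambda^{t-s}|e_s|$ and changes $\bar\varphi_t(x)$ by at most $C\lambda^{t-s}|e_s|$. For either choice of $\xi_t$, therefore,

$$|\xi_t-\xi_t^s|\le C\lambda^{t-s}|e_s|\,L(2Rw_t).$$

Write $E_s$ for expectation given $e_1,\dots,e_s$, with $E_0=E$. Define $\eta_{t,k}=E_{t-k}\xi_t-E_{t-k-1}\xi_t$ for $0\le k<t$, and $\eta_{t,k}=0$ for $k\ge t$. By independence, $E_s\xi_t^s=E_{s-1}\xi_t^s$. Let $p$ be as in the assumptions, and let $\|\cdot\|$ be the $L^{2p}$ norm. By the Cauchy–Schwarz inequality, for $k<t$,

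$$\|\eta_{t,k}\|\le2\|\xi_t-\xi_t^{t-k}\|\le C\lambda^k.$$

Moreover $\xi_t-E\xi_t=\sum_{k\ge0}\eta_{t,k}$, and for each fixed $k$ the $\eta_{t,k}$ are martingale differences in $t$.

Burkholder's inequality [13], combined with Minkowski's, states that martingale differences $\zeta_i$ satisfy

$$\Big\|\max_b\Big|\sum_{i\le b}\zeta_i\Big|\,\Big\|\le C\Big(\sum_i\|\zeta_i\|^2\Big)^{1/2},$$

where $C$ depends only on $p$ and the dimension. Divide the indices into blocks $I_j=\{i:j<\tau_i\le j+1\}$, and put

$$S_j=\max_{b}\Big|\sum_{i\in I_j,\ i\le b}\gamma_i(\xi_i-E\xi_i)\Big|.$$

Applying the inequality for each $k$ and summing over $k$ gives $\|S_j\|\le C(\sum_{I_j}\gamma_i^2)^{1/2}$. Since $\sum_{I_j}\gamma_i\le1+\sup\gamma_i$, Hölder's inequality yields

$$\sum_jES_j^{2p}\le C\sum_j\Big(\sum_{I_j}\gamma_i\Big)^{p-1}\sum_{I_j}\gamma_i^{p+1}\le C\sum_i\gamma_i^{p+1}<\infty.$$

Thus $S_j\to0$ w.p.1. An interval with $\tau_b-\tau_a\le T$ meets at most $T+2$ blocks, and block $j$ contributes at most $2S_j$ to the sum over it. So $\xi_t-E\xi_t$ has mean zero w.p.1.

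The sequence $G(w_t)-EG(w_t)+\sup_iEG(w_i)$ therefore has a mean, and it dominates $w_tL(Rw_t)$. Letting $R$ run through the integers proves P.2.

Since $Eq_t(x)\to f(x)$, it also follows that, w.p.1, $q_t(x)$ has mean $f(x)$ for all $x$ in a countable dense subset of $K$. By (A.12), P.2, and the continuity of $f$, this extends to all $x\in K$. This proves P.1. ∎
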